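# A Short Proof of the Convergence of the Cosine Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eğecioğlu and Srinivasan estimate a probability density from $n$ i.i.d. observations by averaging weight functions proportional to $\cos^{2m}(x/2)$. They show that the estimate converges even when $m\to\infty$ slowly, and that it can then be computed in almost linear time. We give short, self-contained proofs of all six of their theorems. For a continuous density on the sphere $S^d$, $d=1,2$, a single differentiation supplies the kernel estimates needed for convergence of the mean integrated square error when $m\to\infty$ and $m=o(n^{2/d})$. For a density on $\mathbb R$ with a uniformly continuous $r$-th derivative, a single integrated exponential moment gives almost sure uniform convergence of the estimate of that derivative when $m\to\infty$ and $m^{2r+1}=o(n/\log n)$. No inequality for the empirical distribution function is used. On $S^1$ and $S^2$, the estimate is evaluated at all the observations in $O(m^dn)$ arithmetic operations.

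**Key words:** Probability density, cosine estimator, de la Vallée Poussin kernel, convergence, efficient algorithm.

**AMS Subject Classifications:** 62G07, 62G20, 65D15.

## 1 Introduction

In non-parametric density estimation one recovers a density $f$ from i.i.d. observations $X_1,\ldots,X_n$ without confining $f$ to a parametric family. The kernel method of M. Rosenblatt [13] and E. Parzen [11] averages weight functions centered at the observations. Hall, Watson and Cabrera [6] and Bai, Rao and Zhao [1] developed it for directional data, and Tenreiro [17] treats general sequences of weights on the circle.

Evaluating a kernel estimate directly at all the observations takes $O(n^2)$ operations. To reduce this cost, Eğecioğlu and Srinivasan [3] (see also [4]) introduced the following estimator. Let the sample space be $S^1$, $S^2$ or $\mathbb R$, let $d$ be its dimension, and let $\alpha=\alpha(x,y)$ be geodesic distance. For a positive integer $m=m(n)$ put

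$$
f_n(x)=\frac1n\sum_{j=1}^n c_m(x,X_j),\qquad
c_m(x,y)=\begin{cases}A_m^{-1}\cos^{2m}(\alpha/2), & \alpha\le\pi,\\ 0, & \text{otherwise,}\end{cases}\tag{1}
$$

where $A_m$ makes $c_m(x,\cdot)$ a probability density. This weight is the de la Vallée Poussin kernel of approximation theory [10].

The main result of [3] is that $f_n$ is both convergent and cheap to compute. It is stated there as six theorems:

- If $f\in C^1(S^d)$, $d=1,2$, $m\to\infty$ and $m=o(n^{2/d})$, then the mean integrated square error (MISE) tends to $0$ (Theorems 1 and 4 of [3]).
- If $f\in C^r(\mathbb R)$, $r\ge0$, $f^{(r)}$ is uniformly continuous, $m\to\infty$ and $m^{2r+1}=o(n/\log n)$, then $f_n^{(r)}\to f^{(r)}$ uniformly, almost surely (Theorems 2 and 3 of [3]).
- On $S^d$, $d=1,2$, the values $f_n(X_1),\ldots,f_n(X_n)$ cost $O(m^{d+1}n)$ operations, and each further value costs $O(m^{d+1})$ (Theorems 5 and 6 of [3]).

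The MISE proofs in [3] treat the circle and the sphere separately. They use tabulated integrals, Stirling's formula, the mean value theorem and a splitting of the domain of integration. The almost sure proofs follow Nadaraya [9], whose method Schuster [15] extended to derivatives. This is the shortest route we know in the literature, but it rests on an exponential inequality for the supremum of the empirical distribution function, of the type proved in [2]. Weaker growth conditions have been obtained with heavier tools [5, 16]; see [19] for a survey.

We prove all three statements using only calculus and basic properties of expectation. One recurrence for $A_m$ bounds the height and the spread of $c_m$ on all three spaces. The random error is then integrated over $x$ before it is estimated: we integrate its square for the MISE, and its hyperbolic cosine for the uniform metric. The second device is adapted from the method of Salem and Zygmund for random trigonometric polynomials [14], [7, Ch. 6].

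Section 2 proves the first statement for every continuous $f$ (Theorem 1). Section 3 proves the second (Theorem 2). Section 4 proves the third with one factor of $m$ saved (Theorem 3). Section 5 discusses the sources of the arguments, and Section 6 concludes.

## 2 Convergence of MISE on $S^1$ and $S^2$

We first bound the height and the spread of $c_m$, and deduce a bound on the bias. Both lemmas hold on $S^1$, $S^2$ and $\mathbb R$.

**Lemma 1** *For all $m\ge1$ and all $x$,*

$$
c_m\le \frac1{A_m}\le m^{d/2}\qquad\text{and}\qquad \int\alpha(x,y)\,c_m(x,y)\,dy\le\frac{\pi}{\sqrt m}.
$$

**Proof** Put $u=\cos^2(\alpha/2)$. In polar coordinates about $x$, $A_m$ is a fixed multiple of $\int_0^\pi u^m\sin^{d-1}\alpha\,d\alpha$, and $A_1=d\pi$. Since $\cos\alpha=2u-1$ and $\sin^2\alpha=4u(1-u)$,

$$
\frac{\partial}{\partial\alpha}\left(u^m\sin^d\alpha\right)=\big((2m+2d)u-(2m+d)\big)\,u^m\sin^{d-1}\alpha .
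$$

The left side integrates to $0$ over $[0,\pi]$, so

$$
\frac{A_{m+1}}{A_m}=\frac{2m+d}{2m+2d}.\tag{2}
$$

This ratio is at least $(m/(m+1))^{d/2}$. For $d=1$ this says $(2m+1)^2\ge4m(m+1)$, and for $d=2$ it says $(m+1)^2\ge m(m+2)$. Hence $m^{d/2}A_m\ge A_1>1$, which is the first claim.

On $[0,\pi]$ we have $\alpha\le\pi\sin(\alpha/2)$, that is, $\alpha^2\le\pi^2(1-u)$. By (2),

$$
\int\alpha^2c_m\,dy\le\pi^2\left(1-\frac{A_{m+1}}{A_m}\right)=\frac{\pi^2d}{2m+2d}\le\frac{\pi^2}m .
$$

The second claim follows by the Cauchy–Schwarz inequality. □

Write $\omega(h,\delta)=\sup\{|h(x)-h(y)|:\alpha(x,y)\le\delta\}$. If $h$ is uniformly continuous, then $\omega(h,\delta)\to0$ as $\delta\to0$.

**Lemma 2** *If $h$ is uniformly continuous, then for all $x$,*

$$
\left|\int c_m(x,y)h(y)\,dy-h(x)\right|\le5\,\omega(h,m^{-1/2}).
$$

**Proof** Cutting a shortest path from $x$ to $y$ into pieces of length at most $m^{-1/2}$ gives

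$$
|h(y)-h(x)|\le(1+\alpha\sqrt m)\,\omega(h,m^{-1/2}).
$$

Integrate against $c_m(x,y)\,dy$, and use Lemma 1 and $1+\pi<5$. □

**Theorem 1** *Let $f$ be a continuous density on $S^d$, $d=1,2$, and let $f_n$ be given by (1). Then*

$$
\mathrm{MISE}=\int E\big(f_n(x)-f(x)\big)^2dx\le100\pi\,\omega(f,m^{-1/2})^2+\frac{m^{d/2}}n .
$$

*In particular, $\mathrm{MISE}\to0$ if $m\to\infty$ and $m=o(n^{2/d})$.*

**Proof** We have $Ef_n(x)=\int c_m(x,y)f(y)\,dy$. Independence and Lemma 1 give

$$
\operatorname{var}f_n(x)\le\frac1nE\,c_m(x,X_1)^2\le\frac{m^{d/2}}n\,Ef_n(x).
$$

Adding the squared bias and using Lemma 2,

$$
E\big(f_n(x)-f(x)\big)^2\le25\,\omega(f,m^{-1/2})^2+\frac{m^{d/2}}n\,Ef_n(x).
$$

Now integrate: $S^d$ has measure at most $4\pi$, and $Ef_n$ has integral $1$. □

## 3 Almost sure convergence of the density and its derivatives on $\mathbb R$

Let $X_1,X_2,\ldots$ be i.i.d. real random variables. Lemma 2 will again handle the bias. For the random error, the idea is that a function with bounded slope cannot be large at a point without being large on an interval, and an integral detects this.

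**Lemma 3** *Let $V=V_n>0$ satisfy $V=o(n/\log n)$. For all large $n$, let $K=K_n$ be a non-random function in $C^1(\mathbb R)$ with*

$$
|K|\le V,\qquad\int K^2\le V,\qquad\sup_xE\,K(x-X_1)^2\le V,\qquad|K'|\le n^2 .
$$

*Then, almost surely, the functions*

$$
g_n(x)=\frac1n\sum_{j=1}^n\big(K(x-X_j)-EK(x-X_j)\big)
$$

*converge to $0$ uniformly on $\mathbb R$.*

**Proof** Put $t=\sqrt{n\log n/V}$, so that $t/\log n\to\infty$. Put $p(x)=EK(x-X_1)^2/V$. Then $0\le p\le1$, and $\int p=\int K^2/V\le1$ by Fubini's theorem.

For fixed $x$, $t\,g_n(x)$ is a sum of $n$ independent copies of

$$
Y=\frac tn\big(K(x-X_1)-EK(x-X_1)\big).
$$

Here $EY=0$, $EY^2\le p(x)\log n/n$, and $|Y|\le2\sqrt{V\log n/n}\le1$ for large $n$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Ee^{\pm Y}\le1+EY^2\le n^{p(x)/n}$. Therefore

$$
E\cosh\big(t\,g_n(x)\big)\le n^{p(x)}\le1+n\,p(x),
$$

where the last step uses the convexity of $p\mapsto n^p$ on $[0,1]$. Integrating over $x$, we see that

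$$
Z_n=\int_{\mathbb R}\Big(\cosh\big(t\,g_n(x)\big)-1\Big)dx\ \ge0\qquad\text{satisfies}\qquad EZ_n\le n .\tag{3}
$$

The series $\sum Z_n/n^3$, taken over large $n$, thus has finite expectation. So almost surely $Z_n\le n^3$ for all large $n$.

Fix such an outcome, and let $\epsilon>0$. The function $g_n$ has Lipschitz constant at most $2n^2$. If $|g_n|\ge2\epsilon$ at some point, then $|g_n|\ge\epsilon$ on an interval of length $\epsilon/n^2$, and so

$$
\frac{\epsilon}{n^2}\big(\cosh(t\epsilon)-1\big)\le Z_n\le n^3 .
$$

This is possible for only finitely many $n$, because $t/\log n\to\infty$ makes $\cosh(t\epsilon)$ grow faster than every power of $n$. □

On $\mathbb R$ write $c_m(x)=c_m(x,0)$, so that $c_m(x,y)=c_m(x-y)$. The binomial theorem applied to $\cos(x/2)=(e^{ix/2}+e^{-ix/2})/2$ gives

$$
\cos^{2m}\frac x2=\sum_{k=-m}^mb_ke^{ikx},\qquad b_k=4^{-m}\binom{2m}{m+k},\qquad\sum_kb_k=1.\tag{4}
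$$

**Theorem 2** *Let $r\ge0$, and let $f\in C^r(\mathbb R)$ be a density with $f^{(r)}$ uniformly continuous. Let $f_n$ be given by (1). If $m\to\infty$ and $m^{2r+1}=o(n/\log n)$, then*

$$
\sup_{x\in\mathbb R}\big|f_n^{(r)}(x)-f^{(r)}(x)\big|\to0\qquad a.s.
$$

**Proof** Take $n$ so large that $2m\ge r+2$. Since $\cos^{2m}(x/2)$ vanishes to order $2m$ at $\pm\pi$, the function $c_m$ lies in $C^{r+1}(\mathbb R)$. Integrating by parts $r$ times,

$$
Ef_n^{(r)}(x)=\int c_m^{(r)}(x-y)f(y)\,dy=\int c_m(x-y)f^{(r)}(y)\,dy .
$$

By Lemma 2, this tends to $f^{(r)}(x)$ uniformly.

Differentiating (4) and using Lemma 1 gives $|c_m^{(s)}|\le m^s/A_m\le m^{s+1/2}$ for $s\le r+1$. Also $c_m$ vanishes outside $[-\pi,\pi]$, and $m^{r+3/2}\le(m^{2r+1})^2\le n^2$ for large $n$. So Lemma 3 applies with $K=c_m^{(r)}$ and $V=2\pi m^{2r+1}$. It shows that $f_n^{(r)}-Ef_n^{(r)}\to0$ uniformly, almost surely. □

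**Remark**

Theorem 2 remains true if $m^{2r+1}=o(n/\log n)$ is weakened to $m^{r+1/2}=o(n/\log n)$. This is not needed for the results of [3], and only the choice of $V$ changes. Integrating (4) gives $A_m=2\pi b_0$, and for $|k|\le m$,

$$
\frac{b_k}{b_0}=\prod_{l=1}^{|k|}\left(1-\frac{2l-1}{m+l}\right)\le e^{-k^2/(2m)} .
$$

Comparison with an integral gives $\sum_k|k|^se^{-k^2/(2m)}=O(m^{(s+1)/2})$ for fixed $s\ge0$. By (4) and Parseval's identity, $K=c_m^{(r)}$ therefore satisfies

$$
|K|=O(m^{(r+1)/2}),\qquad\int K^2=O(m^{r+1/2}),\qquad|K'|=O(m^{(r+2)/2})=o(n^2).
$$

Moreover $f$ is bounded. Indeed, its Taylor polynomial $P_x$ of degree $r$ at $x$ satisfies $|f(x+s)-P_x(s)|\le\omega(f^{(r)},1)<\infty$ for $0\le s\le1$. Thus $\int_0^1|P_x|\le1+\omega(f^{(r)},1)$ for all $x$. Since all norms on polynomials of degree at most $r$ are equivalent, $f(x)=P_x(0)$ is bounded. Hence $EK(x-X_1)^2\le\sup f\cdot\int K^2$, and Lemma 3 applies with $V$ a constant multiple of $m^{r+1/2}$.

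For $r=0$ and window width $h=m^{-1/2}$, the weaker condition reads $\log n/(nh)\to0$. This is Silverman's condition for kernels of fixed shape [16].

## 4 Efficient computation of the density

Points of $S^d$ are given by their Cartesian coordinates. Suppose that the weight function separates as

$$
c_m(x,y)=\sum_{\nu=1}^Nw_\nu\,\varphi_\nu(x)\,\overline{\varphi_\nu(y)},\tag{5}
$$

where the list of the $w_\nu$, and the list of the $\varphi_\nu(x)$ for any one $x$, can each be computed in $O(N)$ operations. Then

$$
f_n(x)=\sum_{\nu=1}^Nw_\nu M_\nu\,\varphi_\nu(x),\qquad M_\nu=\frac1n\sum_{j=1}^n\overline{\varphi_\nu(X_j)} .
$$

The averages $M_\nu$ cost $O(Nn)$ operations in all, after which each value of $f_n$ costs $O(N)$. It remains to find (5) with $N=O(m^d)$.

On $S^1$, equation (4) is such an expansion with $N=2m+1$. Take $\varphi_k(x)=(x_1+ix_2)^k$ and $w_k=b_k/A_m$ for $|k|\le m$.

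On $S^2$, attach to $x$ the vector $\xi=(1+x_3,\ x_1+ix_2)\in\mathbb C^2$, except that $\xi=(0,1)$ at the south pole. Attach $\eta$ to $y$ in the same way. We claim that

$$
\frac{|\xi_1\bar\eta_1+\xi_2\bar\eta_2|^2}{|\xi|^2|\eta|^2}=\frac{1+\langle x,y\rangle}2=\cos^2\frac\alpha2 .\tag{6}
$$

If neither point is the south pole, the denominator on the left is $4(1+x_3)(1+y_3)$, and the numerator is

$$
(1+x_3)(1+y_3)\big[(1+x_3)(1+y_3)+2(x_1y_1+x_2y_2)+(1-x_3)(1-y_3)\big].
$$

The bracket equals $2+2\langle x,y\rangle$, which gives (6). If one point, say $x$, is the south pole, both sides of (6) equal $(1-y_3)/2$.

Raise (6) to the power $m$, and expand $(\xi_1\bar\eta_1+\xi_2\bar\eta_2)^m$ and its conjugate by the binomial theorem. This gives (5) with $N=(m+1)^2$ and

$$
\varphi_{kl}(x)=\frac{\xi_1^k\,\xi_2^{m-k}\,\bar\xi_1^{\,l}\,\bar\xi_2^{\,m-l}}{|\xi|^{2m}},\qquad w_{kl}=\frac1{A_m}\binom mk\binom ml,\qquad0\le k,l\le m .
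$$

On either space, the powers, the binomial coefficients and $A_m$ (by (2)) are obtained in $O(m)$ operations. Each $\varphi_\nu(x)$ and each $w_\nu$ then takes $O(1)$ more. This establishes the following.

**Theorem 3** *Let $X_1,\ldots,X_n$ be observations on $S^d$, $d=1,2$, and let $f_n$ be given by (1). Then $f_n(X_1),\ldots,f_n(X_n)$ can be computed in $O(m^dn)$ arithmetic operations. After that, $f_n(x)$ can be computed at any $x\in S^d$ in $O(m^d)$ operations.*

## 5 Discussion

Several ingredients above are classical. The integrated variance bound in Theorem 1 is standard [18, Ch. 1]. The recurrence (2) is the Wallis, or beta integral, recurrence. Lemma 2 is the known estimate for de la Vallée Poussin means, proved by the usual second moment argument; see [10] for the circle and [20] for finer results on the sphere. The gain in Section 2 is one of economy: a single identity replaces the separate bias and variance analyses on $S^1$ and $S^2$, and serves on $\mathbb R$ as well.

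Section 3 differs in method from [3, 9, 15]. The bound on $Ee^{\pm Y}$ is the familiar first step in proving Bernstein's inequality, and the passage from an integrated exponential to a supremum is due to Salem and Zygmund. Their argument is set on a space of finite measure. To use it on the whole line, we subtract $1$ from the hyperbolic cosine and retain the local second moment $p(x)$, whose integral is at most $1$. This is why (3) needs no tail condition on $f$, no grid of points and no bound on the total variation of $c_m^{(r)}$.

In Section 4 the separation of variables is the idea of [3], where the multinomial theorem gives $N=O(m^{d+1})$. We have only used shorter expansions. The one on the circle was used for this kernel by McCann, Fickus and Kovačević [8]. Identity (6) is the overlap formula for coherent spin states [12].

## 6 Conclusions

The four convergence theorems of [3] follow from the recurrence (2), the expansion (4) and the moment bound (3). Its two operation counts follow from the binomial theorem. The proofs also show that continuity of $f$ suffices for the MISE results on $S^1$ and $S^2$, that the growth condition on $\mathbb R$ can be relaxed to $m^{r+1/2}=o(n/\log n)$, and that both operation counts can be reduced by a factor of $m$.
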